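# TRANSLATION AND SYMMETRY WITH SMALL COEFFICIENTS REQUIRE ORDER SIX

Claude

*Autonomous unpublished manuscript*

## CONTENTS

INTRODUCTION

BASIC CONCEPTS

EXAMPLES

INVARIANT SUMS AND SYMMETRIC SETS

GROWTH OF THE COEFFICIENTS

THE CONTINUOUS RETINA

## INTRODUCTION

Minsky and Papert (*Perceptrons*, MIT Press, 1969, Chapter 7) recognize symmetry and translation along a line in orders four and five. Their method, stratification, produces enormous coefficients. Brooks and Ginsparg (*Differential Perceptrons*, MIT AI Memo 275, 1973) square a difference of three-point spectra and obtain both predicates with small coefficients, but in order six. We ask whether the rise in order was necessary, and we show that it was.

On a line of $2n+1$ cells, with $n$ large, the least weight (sum of absolute values) of integer coefficients behaves as follows for either predicate.

| Order | Least weight |
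|---|---|
| 3 or less | no perceptron exists |
| 4 or 5 | at least $2^{n^{1/60}}$, at most $2^{O(n\log n)}$ |
| 6 | $O(n^4)$ |

The upper bounds come from the two earlier methods. The lower bound in orders four and five is our main result.

There are two counterparts on the continuous retina. On the whole plane, any differential perceptron of order five for translation has sums as large as $2^{r^{1/60}}$ on figures of at most ten unit squares within distance $r$ of the origin, for all large $r$. On a square retina with absolutely integrable coefficients, both predicates have order exactly six. We do not claim that the exponent $1/60$ is sharp. Nor do we exclude a differential perceptron of order four or five with unrestricted coefficients.

The closest earlier result is that of Podolskii and Sherstov (*Mat. Zametki* 87 (2010), 885–899). They constructed, for the purpose, functions whose weight falls from exponential to polynomial when the order rises by one. We find a fall of this kind in two of the original geometric examples of the subject. Gaining a factor repeatedly as the pattern lengthens is the scheme of Beigel (*Computational Complexity* 4 (1994), 339–349), although his estimate holds in every fixed order and so cannot separate five from six. Averaging over translations comes from *Perceptrons*. We also use the description of discrete X-rays by divisibility of polynomials, as in Hajdu and Tijdeman (*J. reine angew. Math.* 534 (2001), 119–128).

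## BASIC CONCEPTS

Let $I_n=\{-n,\dots,n\}$. A finite set $u\subset\mathbb Z$ is *symmetric* if $-u$ is a translate of $u$. For $u,v\subset I_n$ put

$$\Psi_{\rm sym}(u)=\lceil u\text{ is symmetric}\rceil,\qquad \Psi_{\rm trans}(u,v)=\lceil v\text{ is a translate of }u\rceil .$$

A pair $(u,v)$ is regarded as one subset of two disjoint copies of $I_n$.

A *sum of order $k$* is a function

$$P(u)=\sum_{x\subset u,\ |x|\le k}c(x).$$

Thus order $k$ includes all lower orders. The sum *computes* $\Psi$ if $\Psi=\lceil P\le0\rceil$, and its *weight* is $\sum|c(x)|$. This is the positive normal form of a perceptron, with the threshold absorbed in $c(\emptyset)$. The coefficients are recovered by

$$c(x)=\sum_{u\subset x}(-1)^{|x|-|u|}P(u).\tag{1}$$

If $P$ has order five and $b$ is a set of six points disjoint from $u$, then

$$\sum_{b'\subset b}(-1)^{|b'|}P(u\cup b')=0.\tag{2}$$

Each of our predicates reduces to the other without increasing order or weight. In one direction, $\Psi_{\rm sym}(u)=\Psi_{\rm trans}(u,-u)$. In the other, for nonempty $u,v\subset I_n$,

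$$\Psi_{\rm trans}(u,v)=\Psi_{\rm sym}\big((u-3n)\cup(3n-v)\big).\tag{3}$$

Indeed, the gap between the two pieces is longer than every other gap, so a symmetry must exchange the pieces. Our lower bounds use correctness only on nonempty sets, so they pass from translation on $I_n$ to symmetry on $I_{4n}$.

On the continuous retina we take *figure* in the sense of Brooks and Ginsparg. Our lower bounds need only finite unions of rectangles. A predicate of *index $k$* is a function $p$ from figures to $\{0,1\}$ that depends only on the appearance of the figure in arbitrarily small neighborhoods of $k$ fixed points, its *support*. A *differential perceptron of order $k$* is $\lceil S(f)\le\theta\rceil$, where

$$S(f)=\int a(p)\,p(f)\,dp .$$

The integral is over any measure space of predicates of index at most $k$, with values and supports depending measurably on $p$. Area, boundary and counting integrals are all allowed. We write $S=S^+-S^-$ according to the sign of $a$, and on each figure at least one of these parts must be finite.

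The letter $C$ denotes absolute positive constants, which may change from line to line.

## II. EXAMPLES

These three examples give every entry of the table except the main one.

**Example 1: order six** (Brooks and Ginsparg). Let $u_s$ be $1$ if $s\in u$ and $0$ otherwise. For $0\le a\le b\le 2n$ put $V_u(a,b)=\sum_s u_su_{s+a}u_{s+b}$. If $u\neq\emptyset$, the largest $b$ with $V_u(0,b)\ne0$ is the diameter of $u$, and for that $b$ the numbers $V_u(a,b)$ list $u$ from its left end. Hence

$$\sum_{a,b}\big(V_u(a,b)-V_v(a,b)\big)^2$$

computes $\Psi_{\rm trans}$. Its weight is $O(n^4)$.

**Example 2: order four** (by stratification). With $K=(2n+1)^4$, take

$$(|u|-|v|)^2+\sum_{s,t\in I_n}K^{2n-s-t}\,u_sv_t\Big(2\sum_{i=1}^{2n}(u_{s+i}-v_{t+i})^2-1\Big).$$

If both sets are nonempty, the term with $s=\min u$ and $t=\min v$ outweighs the rest of the double sum. It is negative exactly for translates. The first square settles the case of an empty set and does no harm otherwise. The weight is $2^{O(n\log n)}$.

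**Example 3: order three is impossible.** Give the sets $\{0,1\},\{2,3\}$ the sign $\chi=+1$, and the sets $\{0,2\},\{1,3\}$ the sign $\chi=-1$. For any $x$ with at most one point, the signs of the sets containing $x$ add to zero. A term of order three has at most one point on one of the two sides. So every sum $P$ of order three satisfies

$$\sum_{u,v}\chi(u)\chi(v)P(u,v)=0 .$$

But two of these four sets are translates exactly when their signs agree. If $P$ computed $\Psi_{\rm trans}$, the left side would be negative.

## III. INVARIANT SUMS AND SYMMETRIC SETS

Call a sum on the finite subsets of $\mathbb Z$ *invariant* if $c(x+t)=c(-x)=c(x)$. Example 1, applied to $(u,-u)$ with no upper limit on $b$, gives an invariant sum of order six that vanishes precisely on the symmetric sets. In this section we show that in order five the values on symmetric sets control all the coefficients.

**Theorem 1.** *There is an absolute integer $C_1$ with the following property. Let $R$ be an invariant sum of order five. Let $M(r)$ be the largest $|c(x)|$ with $x\subset I_r$, and let $\sigma(r)$ be the largest $|R(u)|$ over symmetric $u\subset I_r$ with at most ten points. Then for integers $\ell,j\ge1$ and $r=\ell+C_1j$,*

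$$M(\ell)\le Cr^{53}\big(\sigma(r)+2^{-j}M(r)\big).$$

The proof rests on three lemmas about X-rays. Fix $k\in\{3,4,5\}$ and let

$$\Lambda=\mathbb Z^k\cup(\mathbb Z+\tfrac12)^k .$$

A point $y\in\Lambda$ will stand for the symmetric set $\{\pm y_1,\dots,\pm y_k\}$. A *direction* is a sign vector $\varepsilon\in\{\pm1\}^k$, taken up to overall sign. There are $N=2^{k-1}$ directions, and we write $\mathbf 1=(1,\dots,1)$. A *line* of direction $\varepsilon$ is a coset of $\mathbb Z\varepsilon/2$ in $\Lambda$.

A *mass* is a finitely supported function $m:\Lambda\to\mathbb R$. Its *norm* is $\|m\|=\sum|m(y)|$, and its *radius* is the largest $|y_i|$ occurring on its support. Its *X-ray* in direction $\varepsilon$ is the list of its sums along the lines of that direction.

We multiply masses by writing them as $\sum m(y)z^y$. The X-ray in direction $\varepsilon$ vanishes exactly when $m$ is divisible by $1-z^{\varepsilon/2}$. Put $w=z^{\mathbf 1/2}$. Then the masses are the Laurent polynomials in $w,z_2,\dots,z_k$. If we choose $\varepsilon_1=1$, then $1-z^{\varepsilon/2}$ is a unit times $w-\zeta_\varepsilon$, where

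$$\zeta_\varepsilon=\prod_{\varepsilon_i=-1}z_i .$$

These $N$ monomials are distinct. Consequently a mass whose X-rays vanish in several directions is divisible by the product of the corresponding factors.

Now fix $x\in I_\ell^{\,k}$ with distinct coordinates. Permute the coordinates of $x$ at random, multiply by a random overall sign, and take the line of direction $\mathbf 1$ through the resulting point. Let $\omega$ be the probability distribution of this line.

**Lemma 1.** *There is a mass $m_0$, invariant under all permutations and sign changes of coordinates, whose X-ray in direction $\mathbf 1$ is $\omega$.*

*Proof.* Taking this X-ray is the ring homomorphism $w\mapsto1$ onto

$$\mathbb R[z_1^{\pm1},\dots,z_k^{\pm1}]/(z_1\cdots z_k-1).$$

Let $\mathcal A$ be the image of the invariant masses. It is a subalgebra.

In the target ring, every element invariant under permutations is a polynomial in the elementary symmetric functions $e_i$, where $e_0=e_k=1$. Inverting all the variables exchanges $e_i$ and $e_{k-i}$. Put

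$$a_i=\tfrac12(e_i+e_{k-i}),\qquad d_i=\tfrac12(e_i-e_{k-i}).$$

Since $\omega$ is invariant under permutations and inversion, it is a polynomial in the $a_i$ and the products $d_id_{i'}$. We show that these belong to $\mathcal A$.

The invariant masses $\sum(z_i+z_i^{-1})$ and $\prod(z_i^{1/2}+z_i^{-1/2})$ map to $2a_1$ and $\sum_{i=0}^k a_i$. Because $k\le5$, each $a_i$ is one of $1,a_1,a_2$. So all the $a_i$ lie in $\mathcal A$.

Next, the coefficients of

$$\prod_i(X+z_i)(X+z_i^{-1})=\Big(\sum_i a_iX^{k-i}\Big)^2-\Big(\sum_i d_iX^{k-i}\Big)^2$$

lie in $\mathcal A$, and hence so do those of the last square. As $d_0=0$, its first three coefficients are

$$d_1^2,\qquad 2d_1d_2,\qquad d_2^2+2d_1d_3 .$$

For $k=3,4$, each $d_i$ is $0$ or $\pm d_1$. For $k=5$, we have $d_3=-d_2$ and $d_4=-d_1$. In either case all the products $d_id_{i'}$ lie in $\mathcal A$. ∎

This is the step that fails for six points. By invariance, every X-ray of $m_0$ has norm one and is carried by lines that meet the cube $[-\ell,\ell]^k$. We next find a small mass with these X-rays that barely leaves the cube.

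**Lemma 2.** *Some mass with the same $N$ X-rays as $m_0$ has radius at most $\ell+N/2$ and norm at most $C\ell^{2N-1}$.*

*Proof.* The polynomial $\prod(w-\zeta_\varepsilon)$ is monic in $w$, and its constant term is a unit. Modulo it, $m_0$ therefore equals a polynomial $m_1$ of degree less than $N$ in $w$, with Laurent polynomials in $z_2,\dots,z_k$ as coefficients. The value $m_1(\zeta_\varepsilon)$ is the X-ray in direction $\varepsilon$, with each line represented by its point on $y_1=0$. It has norm one and radius at most $2\ell$.

Recover $m_1$ from these values by Newton's interpolation formula. Its divided differences are Laurent polynomials, obtained by at most $N-1$ successive exact divisions by binomials $\zeta_\varepsilon-\zeta_{\varepsilon'}$. Up to a bounded shift, such a quotient is formed by taking partial sums along parallel lattice lines. On each line the partial sums vanish beyond both ends of the support. One division thus adds at most $C$ to the radius and multiplies the norm by at most $C\ell$. Hence $m_1$ has radius at most $C\ell$ and norm at most $C\ell^{N-1}$.

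It remains to trim $m_1$. Let $\Gamma=\prod(1-z^{\varepsilon/2})$, with one factor for each direction. It has radius at most $N/2$. For each linear form $\lambda\in\{\pm y_1,\dots,\pm y_k\}$, consider the ring of formal series on $\Lambda$ having finitely many terms in every half-space $\lambda\ge t$. Each factor of $\Gamma$ is invertible in this ring. Its inverse is whichever of

$$\sum_{i\ge0}z^{i\varepsilon/2},\qquad -\sum_{i\ge1}z^{-i\varepsilon/2}$$

runs toward decreasing $\lambda$. Let $q_\lambda=m_1/\Gamma$ in this ring.

We claim that for $\lambda'\ne\pm\lambda$, the series $q_\lambda$ and $q_{\lambda'}$ agree on

$$U=\{\lambda+\lambda'>2\ell\}.$$

On each direction, either $\lambda+\lambda'=0$ or $\lambda=\lambda'$. In both rings, therefore, $1/\Gamma$ is supported where $\lambda+\lambda'\le0$. To compute either quotient on $U$ we may thus replace $m_1$ by its restriction $m'$ to $U$.

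The set $U$ misses the cube $[-\ell,\ell]^k$, and it is a union of lines in each direction of the first kind. So $m'$ has zero X-rays in those directions. It is divisible by their factors as a Laurent polynomial, and the quotient is the same in both rings. Each factor of the second kind has the same inverse in both rings. This proves the claim.

We may now define $q(y)=q_\lambda(y)$ whenever $\lambda(y)>\ell$, and $q=0$ on the cube. In the region $\lambda>\ell$, only the first $C\ell$ terms of each of the $N$ geometric series contribute. So $q$ is a mass of norm at most $C\ell^N\|m_1\|$. Where $\lambda(y)>\ell+N/2$ we have

$$(\Gamma q)(y)=(\Gamma q_\lambda)(y)=m_1(y).$$

Hence $m_1-\Gamma q$ has the required properties. ∎

A set cannot contain a point twice, so we must avoid the *walls* $y_i=\pm y_{i'}$, $i\ne i'$. Call a point *degenerate* if it lies on a wall.

**Lemma 3.** *For every integer $j\ge1$, some mass $m$ with the same X-rays as $m_0$ has radius at most $\ell+Cj$, norm at most $C\ell^{2N-1}$, and norm at most $C2^{-j}\ell^{2N-1}$ on the degenerate points.*

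*Proof.* Start with the mass $m$ of Lemma 2. Since the coordinates of $x$ are distinct, $\omega$ vanishes on every line of direction $\mathbf 1$ contained in a wall. By sign changes, the same holds for the other X-rays. Thus the restriction $m_H$ of $m$ to a wall $H$ has zero X-rays in all directions parallel to $H$.

Let $T$ be an integer to be chosen, and put $A_\varepsilon=T^{-1}\sum_{t=1}^T z^{t\varepsilon/2}$. The replacement

$$m\ \longmapsto\ m-m_H\prod_{\varepsilon\text{ not parallel to }H}(1-A_\varepsilon)$$

changes no X-ray. A *round* consists of making this replacement once for each wall in turn. There are fewer than $k^2$ walls.

Expanding the product shows what one replacement does. Mass off $H$ stays where it is. Mass at $y\in H$ is replaced by fewer than $2^N$ signed copies, one for each nonempty set $E$ of directions not parallel to $H$. The copy belonging to $E$ is distributed like

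$$y+\sum_{\varepsilon\in E}t_\varepsilon\,\varepsilon/2,$$

with the $t_\varepsilon$ independent and uniform on $\{1,\dots,T\}$.

Call an outcome an *accident* if it lies on a wall to which some direction in $E$ is not parallel. This has probability at most $k^2/T$. Barring an accident, the new point is off $H$, and every wall containing it already contained $y$. Mass that goes through a whole round without an accident therefore ends on no wall.

During a round, a unit of degenerate mass produces total absolute mass at most $C_0=2^{Nk^2}$. At most $C_0k^4/T$ of this has met an accident. Take $T=2C_0k^4$. If the degenerate part has norm $\mu$, then one round reduces that norm to at most $\mu/2$, adds at most $C_0\mu$ to the total norm, and adds at most $C$ to the radius. Perform $j$ rounds. ∎

*Proof of Theorem 1.* Sets of at most two points are symmetric, so by (1) their coefficients in $I_\ell$ are at most $4\sigma(\ell)$ in absolute value. For $k\ge3$, let $M_k(r)$ be the largest $|c(x)|$ with $x\subset I_r$ and $|x|\ge k$. Thus $M_6=0$.

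Fix $k\in\{3,4,5\}$. Regard $c$ as a function on $\Lambda$ as follows. If the coordinates of $y$ are distinct, $c(y)$ is the coefficient of $\{y_1,\dots,y_k\}$, shifted by $\frac12$ if necessary. Otherwise $c(y)=0$. Writing $\varepsilon y$ for the coordinatewise product, put

$$h(y)=\sum_{\varepsilon\in\{\pm1\}^k}c(\varepsilon y).$$

Let $x\subset I_\ell$ have $k$ points. Order them, and take the mass $m$ of Lemma 3. Its radius is at most $\rho-1$, where $\rho=\ell+Cj$. The function $c(\varepsilon y)$ is constant on lines of direction $\varepsilon$, so

$$\sum_y m(y)c(\varepsilon y)=\sum_y m_0(y)c(\varepsilon y)=\sum_y m_0(y)c(y)=c(x).$$

Therefore

$$2^kc(x)=\sum_y m(y)h(y).\tag{4}$$

At degenerate points of the support we use $|h(y)|\le2^kM(\rho)$. At any other point the blocks $\{\pm y_i\}$ are disjoint. Every union of blocks is a symmetric set of at most ten points, lying in $I_\rho$ after the possible shift. By inclusion and exclusion, the alternating sum of $R$ over these $2^k$ unions is the sum of the coefficients of those subsets of the full union that meet every block. The subsets with exactly $k$ points contribute $h(y)$, or $h(y)/2$ if a coordinate of $y$ is zero. The others have more than $k$ points. Hence

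$$|h(y)|\le C\big(\sigma(\rho)+M_{k+1}(\rho)\big).$$

Substituting in (4), and recalling that $2N=2^k$, we get

$$M_k(\ell)\le C\ell^{\,2^k-1}\big(\sigma(\rho)+M_{k+1}(\rho)+2^{-j}M(\rho)\big).$$

Apply this successively for $k=3,4,5$, enlarging the radius each time. The exponents add to $7+15+31=53$. ∎

## IV. GROWTH OF THE COEFFICIENTS

From a perceptron for translation we will build a sum that is nearly invariant and nearly zero on symmetric sets. Its errors are a small fraction of its own coefficients on slightly longer sets. By Theorem 1, the coefficients must then rise steeply with the length of the set.

**Theorem 2.** *Let $n$ exceed a suitable absolute constant. Let $P$ be a real sum of order five that computes $\Psi_{\rm trans}$ correctly on all pairs of nonempty subsets of $I_n$ of equal size. Let $W$ be the largest $|P(u,v)|$ with $|u|=|v|\le10$, and let $u_0=\{0,1,3\}$. Then*

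$$W\ge2^{n^{1/58}}P(u_0,-u_0).$$

*Proof.* Since $u_0$ is not symmetric, we may scale $P$ so that $P(u_0,-u_0)=1$. Suppose that $W<2^{n^{1/58}}$.

Put $L=n^{49/50}$. Let $\varphi(s)=e^{-|s|/L}$ for $|s|\le n/2$, and $\varphi(s)=0$ otherwise. For $u,v\subset I_{\lfloor n/2\rfloor}$ define

$$\bar P(u,v)=\sum_{s,t}\varphi(s)\varphi(t)P(u+s,v+t),$$

$$R(u)=\bar P(u,-u)+\bar P(-u,u)-\bar P(u,u)-\bar P(-u,-u).\tag{5}$$

Then $R$ is a sum of order five and $R(-u)=R(u)$. Let $c(x)$ be its coefficients, and let $M(r)$ be the largest $|c(x)|$ with $x\subset I_r$. All radii used below lie between $3$ and $2n^{1/56}$.

*Signs.* If $u$ is not symmetric, the four terms of (5), taken with their signs, are nonnegative. Each is therefore at most $R(u)$. In particular $R(u_0)\ge1$. Together with (1), this gives

$$\tfrac18\le M(r)\le Cn^2W.\tag{6}$$

It also shows that the four terms are at most $CM(r)$ for every asymmetric $u\subset I_r$ with at most sixteen points.

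We claim that for every $u\subset I_r$ with between one and ten points, symmetric or not,

$$|\bar P(u,u)|\le CM(r+C).\tag{7}$$

Suppose first that $|u|\ge2$. Choose $a\in\{1,7\}$ so that the first gap of $u$ is not among $a,2a,\dots,6a$. Let $b=\max u+\{a,2a,\dots,6a\}$. For each nonempty $b'\subset b$, the first and last gaps of $u\cup b'$ differ, so this set is asymmetric. Now (7) follows from (2), applied to the sum $u\mapsto\bar P(u,u)$. If $|u|=1$, apply (2) with the next six integers to reduce to the case just treated.

*Sliding.* Let $1\le|u|=|v|\le10$, and let $u,v,u+d,v+d'$ lie in $I_r$. Then

$$\bar P(u+d,v+d')=\sum_{s,t}\varphi(s-d)\varphi(t-d')P(u+s,v+t).$$

For $|s|,|t|\le n/2-2r$, the new weight differs from $\varphi(s)\varphi(t)$ by a factor between $e^{-4r/L}$ and $e^{4r/L}$. Elsewhere both weights are at most $e^{-n/(3L)}$. The numbers $P(u+s,v+t)$ are either all positive or all nonpositive. Consequently

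$$|\bar P(u+d,v+d')-\bar P(u,v)|\le\frac{8r}{L}|\bar P(u,v)|+Cn^2We^{-n/(3L)}.\tag{8}$$

Since $n/L=n^{1/50}$, our assumption on $W$ makes the last term less than $1/L$.

Put $\delta(r)=C(r/L)M(r+C)$, with $C$ large enough. By (6), this absorbs the last term of (8). For subsets of $I_r$ with at most ten points we obtain:

1. If $u$ is symmetric, then $|R(u)|\le\delta(r)$. Indeed $-u$ is a translate of $u$, so (7) and (8) compare all four values of $\bar P$ in (5) with $\bar P(u,u)$. For the empty set, $R(\emptyset)=0$.
2. If $u'$ is a translate of $u$, then $|R(u')-R(u)|\le2\delta(r)$. For symmetric sets this follows from the first statement. For the others, apply (8) to each term of (5).

*Passing to an invariant sum.* In each class of sets under translation and reflection, choose a representative $x^*$ lying in the smallest possible $I_r$. Define $c^*(x)=c(x^*)$, and put $c^*(x)=0$ if $x^*$ is outside the domain of $R$. These are the coefficients of an invariant sum $R^*$ of order five.

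If $x\subset I_r$, then $x^*\subset I_r$. By (1), statement 2 and the identity $R(-u)=R(u)$,

$$|c^*(x)|\le M(r),\qquad |c^*(x)-c(x)|\le C\delta(r).$$

By statement 1, it follows that $|R^*(u)|\le C\delta(r)$ for symmetric $u\subset I_r$ with at most ten points.

Apply Theorem 1 to $R^*$ with $j=\lceil\log_2n\rceil$ and $r=\ell+C_1j$. This gives

$$M(\ell)\le Cr^{53}\Big(\delta(r)+\frac{M(r)}{n}\Big)\le\frac{Cr^{54}}{L}\,M(r+C).$$

Now $\frac{49}{50}-\frac{54}{56}>\frac1{100}$. For $3\le\ell\le n^{1/56}$ and large $n$, we therefore have

$$M(\ell+Cj)\ge n^{1/100}M(\ell).$$

Starting from $\ell=3$, we can use this at least $n^{1/56}/(C\log n)$ times. So $M(r)\ge2^{n^{1/56}/C}$ for some $r\le2n^{1/56}$. This contradicts (6) and our assumption on $W$. ∎

If $P$ has integer coefficients, then $P(u_0,-u_0)\ge1$, and the weight of $P$ is at least $W$. For symmetry, use (3) with $\lfloor n/4\rfloor$ in place of $n$. We have arrived at the main result.

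**Corollary.** *For all large $n$, every sum of order five with integer coefficients that computes $\Psi_{\rm trans}$ or $\Psi_{\rm sym}$ on $I_n$ has weight at least $2^{n^{1/60}}$.*

By restriction to a column, the same bound holds on a square grid of side $2n+1$, for translation and for symmetry about an unspecified horizontal axis.

## V. THE CONTINUOUS RETINA

Theorem 2 assumes neither integer coefficients nor a uniform margin, so it applies to differential perceptrons.

**Theorem 3.** *Suppose a differential perceptron of order five decides whether a figure $f$ in the left half plane and a figure $g$ in the right half plane are translates. Then for every sufficiently large $r$ there are such figures, each made of at most ten unit squares within distance $r$ of the origin, for which*

$$2^{r^{1/60}}\le|S(f\cup g)|<\infty .$$

*Proof.* Represent a pair $(u,v)$ of finite subsets of $\mathbb Z$ by the squares

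$$[-2,-1]\times[2i,2i+1]\quad(i\in u),\qquad [1,2]\times[2i,2i+1]\quad(i\in v).$$

These closed squares are disjoint, so each predicate depends on the presence of at most five of them.

We first check that both parts of $S$ are finite on every such pair $F$. Suppose $F_1,\dots,F_6$ are obtained from $F$ by adding six pairwise disjoint collections of squares. A predicate true on $F$ is true on at least one $F_i$, so

$$S^\pm(F)\le\sum_iS^\pm(F_i).$$

All the $F_i$ can be made pairs of translates: take $(u\cup(v+t_i),\,v\cup(u-t_i))$ with the $t_i$ large and far apart, or one square on each side if $F$ is empty. They are accepted, so $S^+(F)$ is finite. All the $F_i$ can also be given different numbers of squares on the two sides. They are then rejected, so $S^-(F)$ is finite.

We may therefore take the alternating sums (1) under the integral sign. It follows that $P=S-\theta$ is a sum of order five in $(u,v)$. Apply Theorem 2 with $n=\lfloor r/3\rfloor$, noting that the positive number $P(u_0,-u_0)$ does not depend on $n$. ∎

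On a bounded discrete retina, large coefficients buy order four. On a bounded continuous retina, no finite total weight buys even order five.

**Theorem 4.** *Let the retina be the unit square, or two disjoint translates of it when two figures are compared. Among differential perceptrons with $\int|a(p)|\,dp<\infty$, the least order of*

$$\lceil f\text{ has a horizontal axis of symmetry}\rceil\qquad\text{and of}\qquad\lceil f\text{ and }g\text{ are translates}\rceil$$

*is exactly six.*

We need one lemma from algebra. A polynomial is *singular* on a set if it and its first derivatives vanish there. For $0\le t\le6$, let $Z_t$ consist of the vectors $(x_0,x_1,x_2,x_3)$ that, extended by zeros, satisfy $x_i=x_{t-i}$ for all $i$. Thus

$$Z_0=\{(a,0,0,0)\},\quad Z_1=\{(a,a,0,0)\},\quad Z_2=\{(a,b,a,0)\},\quad Z_3=\{(a,b,b,a)\},$$

and $Z_{6-t}$ is the reversal of $Z_t$.

**Lemma 4.** *A polynomial $P$ of degree at most five that is singular on all of $Z_0,\dots,Z_6$ is zero.*

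*Proof.* Each homogeneous part of $P$ satisfies the hypothesis. After multiplying by a power of $x_0$, we may assume that $P$ is homogeneous of degree five.

Keep two consecutive variables and set the others to zero. The result is divisible by $x_i^2x_{i+1}^2(x_i-x_{i+1})^2$, so it is zero. It follows that

$$P(x_0,x_1,x_2,0)=x_0x_2(x_0-x_2)^2\lambda$$

with $\lambda$ linear. Singularity forces $\lambda$ to vanish at $(1,0,0)$, $(1,1,0)$ and $(0,0,1)$, so $\lambda=0$. Likewise $P(0,x_1,x_2,x_3)=0$.

Hence $P=x_0x_3Q$, where the cubic $Q$ is singular on $Z_3$. Differentiating $P$ in $x_3$ or $x_0$ shows that $Q$ vanishes on the other six spaces. Use the coordinates

$$s=(x_0+x_3,\ x_1+x_2),\qquad d=(x_0-x_3,\ x_1-x_2).$$

Singularity on $Z_3=\{d=0\}$ gives

$$Q=s_1A(d)+s_2B(d)+K(d),$$

with $A,B$ quadratic and $K$ cubic. The spaces $Z_2$ and $Z_4$ are $s=\pm(d_1,\,2d_1+d_2)$. So $K=0$ and $d_1A+(2d_1+d_2)B=0$. Therefore

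$$Q=\mu(d)\big(s_1(2d_1+d_2)-s_2d_1\big)$$

with $\mu$ linear. The values of $Q$ at $(1,0,0,0)$ and $(1,1,0,0)$ are $2\mu(1,0)$ and $2\mu(1,1)$. Both vanish, so $\mu=0$. ∎

*Proof of Theorem 4.* Brooks and Ginsparg show that a figure is determined up to translation by its internal spectrum

$$V_f(a,b)=\operatorname{area}\{x:\ x,\ x+a,\ x+b\in f\}.$$

This function is continuous, so $\iint(V_f-V_g)^2\,da\,db$ computes translation in order six. On a bounded retina it has finite total weight. Taking $g$ to be the mirror image of $f$ gives symmetry.

The same substitution turns any perceptron for translation into one for symmetry. So it suffices to rule out a perceptron $\lceil S\le\theta\rceil$ of order five for symmetry. We will show it gray pictures made of thin random stripes.

Put $\eta=1/20$ and choose $\alpha\in(\frac14,\frac12)$. For $-3\le i\le6$, let band $i$ be

$$[0,1]\times[\alpha+i\eta,\ \alpha+(i+1)\eta].$$

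Let $D=\alpha+\eta\,\mathbb Z[\frac12]$. Call a predicate *exceptional* if the height of one of its support points, or the mean height of two of them, lies in $D$. A finite measure on the line has only countably many atoms, and a given number lies in $D$ for only countably many $\alpha$. We can therefore choose $\alpha$ so that the exceptional predicates have total weight zero.

Given $x=(x_{-3},\dots,x_6)\in[0,1]^{10}$, cut every band into $2^\nu$ equal closed stripes. Keep each stripe of band $i$ independently with probability $x_i$, and let $f$ be the union of those kept.

Consider a nonexceptional predicate $p$. For large $\nu$, the distinct heights of its support points lie strictly inside distinct stripes, or outside all the bands. What $p$ sees at such a height depends only on whether that stripe is kept. The expectation of $p(f)$ is thus eventually a fixed polynomial of degree at most five in $x$, with coefficients bounded by an absolute constant. By dominated convergence,

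$$P(x)=\lim_{\nu\to\infty}\mathbb E\,S(f)-\theta$$

is a polynomial of degree at most five.

If all $x_i$ lie in $(0,1)$, the probability that $f$ has a horizontal axis tends to zero. Indeed there are $O(2^\nu)$ possible axes, and each has probability exponentially small in $2^\nu$. Since $S$ is bounded, $P\ge0$ on the open cube, and hence on the closed cube.

For $0\le t\le6$, let $\tilde Z_t$ be the space of $x\in\mathbb R^{10}$ that, extended by zeros, satisfy $x_i=x_{t-i}$. If $x$ lies in this space and in the cube, we may sample in a second way. Keep or discard each stripe together with its mirror image in the line at height $\alpha+(t+1)\eta/2$. This height belongs to $D$, so for large $\nu$ a nonexceptional predicate does not examine two stripes that are mirror images. The limit $P(x)$ is therefore unchanged. But now the figure is always symmetric, so $P(x)\le0$. Thus $P=0$ on the part of $\tilde Z_t$ in the cube.

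For $0\le i\le3$, the index $t-i$ lies between $-3$ and $6$. So $\tilde Z_t$ has a nonempty relatively open subset, contained in the cube, on which $x_0,\dots,x_3$ all lie in $(0,1)$. There $P$ attains its minimum, and its derivatives in these four variables vanish. Being polynomials, $P$ and these derivatives vanish on all of $\tilde Z_t$.

Set the other six variables to zero. By Lemma 4, the resulting polynomial is identically zero. At $(x_0,x_1,x_2,x_3)=(1,1,0,1)$, however, the random figure is always the union of bands $0$, $1$ and $3$. This figure has no horizontal axis, so its value of $P=S-\theta$ is positive. This is a contradiction. ∎
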